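\documentclass{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\newcommand{\tO}{\tilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}

\begin{document}
\pagestyle{headings}
\title{On Multi-Hop Wireless Scheduling with Linear Power Levels in Fading Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We consider scheduling under the SINR constraint with linear powers in fading metrics. Tonoyan showed that single-hop requests can be scheduled in $O(I)$ slots, where $I$ is the measure of interference, and that this is a constant factor approximation. We extend this theorem to packets that follow given routes of at most $D$ hops of arbitrary lengths. If each route, taken alone, has measure of interference $O(1)$, then the optimal schedule length is $\Theta(I+D)$, and a randomized polynomial algorithm attains it. The previous bound was $O(I+D\log n)$. For unrestricted routes we obtain length $O(I+D)$ provided that packets may skip relay nodes. When the routes are to be chosen as well, and any two nodes may form a link, we obtain length $O(\mathit{OPT}+\log n)$ in place of $O(\mathit{OPT}\cdot\log n)$.
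\end{abstract}

\section{Introduction}
A packet in a wireless network usually reaches its destination through a sequence of transmissions, or \emph{hops}. The scheduling problem asks for a time slot for every hop, so that all packets are delivered as early as possible. There are two constraints. The hops of a packet must be made in order, and the hops sharing a slot must not disturb each other too much. If every packet has one hop, only the second constraint remains, and the problem is that of link scheduling.

We describe interference by the \emph{physical model}. A signal decays as a power of the distance, and it is decoded if its \emph{SINR (Signal to Interference plus Noise Ratio)} reaches a threshold. The power levels are \emph{linear}, that is, proportional to the path loss of the link, so all signals reach their intended receivers with the same strength.

\medskip\noindent\textit{Related Work and Our Results.}
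Multi-hop latency in the physical model was studied by Chafekar et al.~\cite{chafekar}. For linear powers, Fangh\"anel, Kesselheim and V\"ocking~\cite{fkv} introduced the measure of interference $I$ and proved that every schedule has length $\Omega(I)$. They obtained length $O(I+\log^2n)$ for $n$ single links and $O(I+D\log^2n)$ for routes of at most $D$ hops, as well as an $O(\log^2n)$-approximation for joint routing and scheduling. Tonoyan~\cite{ton} proved that in fading metrics the optimal length for single links is $\Theta(I)$, by a deterministic constant factor algorithm. As noted there, this saves one logarithm in the multi-hop method of~\cite{fkv}, which leaves $O(I+D\log n)$ and an $O(\log n)$-approximation. We know of no later improvement of these two bounds. Other work gives multi-hop \emph{throughput} guarantees for linear powers~\cite{emm,kes}, and sub-logarithmic approximations for single links with power control~\cite{ht1,ht2}.

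In wired networks, Leighton, Maggs and Rao~\cite{lmr} showed that packets on edge-simple paths can be delivered in $O(\text{congestion}+\text{dilation})$ steps. For a graph-based model of wireless interference, Kumar et al.~\cite{kumar} obtained a constant factor in unit disk graphs and polylogarithmic factors for disks of different radii.

We prove the corresponding theorem for linear powers in fading metrics, with no restriction on link lengths. Let $\lambda$ be the largest measure of interference of a single route.
\begin{itemize}
\item Any given routes can be scheduled in $O(I+\lambda^{20}D)$ slots. For $\lambda=O(1)$ the optimal length is therefore $\Theta(I+D)$, and we obtain a constant factor approximation (Theorem~\ref{T:main}). The bounds of~\cite{ton} are the case $D=\lambda=1$.
\item If packets may skip relays, any given routes can be served in $O(I+D)$ slots (Theorem~\ref{T:skip}).
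\item If any two nodes may form a link, routes and a schedule of length $O(\mathit{OPT}+\log n)$ can be found (Corollary~\ref{C:routing}).
\end{itemize}
The condition $\lambda=O(1)$ plays the role of edge-simplicity: a route should not spend many hops at one place. We do not settle whether $O(I+D)$ holds when $\lambda$ is unbounded and every relay must be used. Unlike the algorithm of~\cite{ton}, ours is randomized, and its constants are very large.

From~\cite{lmr} we take the idea of cutting time recursively into frames, using random delays and the Local Lemma. That alone does not suffice, because one long link can disturb arbitrarily many short routes. We apply the Local Lemma only to interactions of bounded degree, and we do so on a virtual time axis. Each route then maps virtual time to frames in a way that avoids the frames filled by much longer links. The main step is to show that routes which interact use almost the same map.

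\section{Formal Definition of the Problem}
The nodes are points of a \emph{fading metric} with distance $d$ and path-loss exponent $\alpha$. This means that there are constants $K\ge1$ and $0<m<\alpha$ such that, for $R\ge r>0$, a ball of radius $R$ contains at most $K(R/r)^m$ points at pairwise distance at least $r$. The plane with $\alpha>2$ is an example. By a volume argument, the spaces and exponents allowed in~\cite{ton} are also included.

A link $v$ has a sender $s_v$, a receiver $r_v$ and length $l_v=d(s_v,r_v)>0$. It uses power proportional to $l_v^\alpha$. A set $S$ of links is \emph{feasible} if
\begin{equation}\label{E:sinr}
\sum_{w\in S\setminus\{v\}}\left(\frac{l_w}{d(s_w,r_v)}\right)^\alpha\le\frac1\beta\qquad\text{for all }v\in S.
\end{equation}
As in~\cite{ton}, the ambient noise is absorbed into the constant $\beta\ge1$.

A \emph{route} $B$ is a sequence of links, called hops, each starting where the previous one ends. Its total length is $\rho_B$. Different hops are different links, even if they join the same nodes. A \emph{schedule} gives each hop a slot, so that the slots strictly increase along each route and the hops in each slot form a feasible set. Packets may wait at nodes without restriction. The \emph{length} of a schedule is its number of slots.

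The measure of interference~\cite{fkv} of a set $S$ of links is
\[
I(S)=\max_{\text{nodes }p}\ \sum_{w\in S}\min\left\{1,\left(\frac{l_w}{d(s_w,p)}\right)^\alpha\right\}.
\]
For the given routes, $n$ is the total number of hops, $I$ is the measure of the set of all hops, $D$ is the largest number of hops of a route, and $\lambda=\max_BI(B)$. Thus $1\le\lambda\le D$.

The letter $C$ and the $O$-notation stand for constants depending only on $\alpha,\beta,m,K$. Arithmetic on reals and sampling a uniform real have unit cost. A polynomial running time may also depend polynomially on the logarithm of the ratio of the largest and smallest distances.

\section{Auxiliary Facts}
It is convenient to use a smooth version of $I$. The \emph{load} of a link $w$ on a point $p$ is
\[
a(w,p)=\left(\frac{l_w}{l_w+d(s_w,p)}\right)^\alpha .
\]
The corresponding term in $I(S)$ lies between $a(w,p)$ and $2^\alpha a(w,p)$. We put $a(H,p)=\sum_{w\in H}a(w,p)$. For a link $v$ we write $a(\cdot,v)$ for $a(\cdot,s_v)$.

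The first lemma is the usual nearest node argument; part b) is the lower bound of~\cite{fkv}.
\begin{lemma}\label{L:max}
a) If $a(H,v)\le T$ for all $v\in H$, then $a(H,p)\le2^\alpha T$ for all points $p$.
b) If $S$ is feasible, then $a(S,p)\le1+2^\alpha$ for all points $p$.
\end{lemma}
\begin{proof}
a) If $s_u$ is the sender nearest to $p$, then $d(s_w,s_u)\le2d(s_w,p)$, so $a(w,p)\le2^\alpha a(w,u)$.
b) If $r_u$ is the receiver nearest to $p$, then $d(s_w,r_u)\le d(s_w,p)+d(p,r_w)\le2(l_w+d(s_w,p))$. Now apply (\ref{E:sinr}) to $u$.\qed
\end{proof}

Call $H$ \emph{$T$-sparse} if, for each $r>0$, every ball of radius $r$ contains the senders of at most $T$ links of $H$ with length in $(r/2,r]$. A set with load at most $T$ on all points is $3^\alpha T$-sparse. The next lemma is a standard area argument.
\begin{lemma}\label{L:area}
If $H$ is $T$-sparse and $0<r\le R$, then for every point $p$,
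\[
\sum_{w\in H,\ l_w\le r}\left(\frac{l_w}{R+d(s_w,p)}\right)^\alpha\le CT\left(\frac rR\right)^{\alpha-m}.
\]
\end{lemma}
\begin{proof}
For $i,j\ge0$, consider the links with $l_w\in(2^{-i-1}r,2^{-i}r]$ and $R+d(s_w,p)\in[2^jR,2^{j+1}R)$. Their senders are covered by $K(2^{i+j+1}R/r)^m$ balls of radius $2^{-i}r$. Each ball accounts for at most $T$ links, and each link contributes at most $(2^{-i-j}r/R)^\alpha$. Sum over $i$ and $j$.\qed
\end{proof}

The following fact says that the short links which load a point receive, on average, nearly the same load from a long link as that point does. Put $\gamma=(\alpha-m)/(\alpha+1)\in(0,1)$.
\begin{lemma}\label{L:trans}
Let $H$ have load at most $T$ on all points. For any link $u$, point $p$ and $\Lambda\ge1$,
\[
\sum_{w\in H,\ l_w\le l_u/\Lambda}a(w,p)\,|a(u,w)-a(u,p)|\le CT\Lambda^{-\gamma}a(u,p).
\]
\end{lemma}
\begin{proof}
Let $R=l_u+d(s_u,p)$ and $\xi=\Lambda^{-\gamma}/2$. If $d(s_w,p)\le\xi R$, then $|a(u,w)-a(u,p)|\le C\xi a(u,p)$. These links contribute at most $CT\xi a(u,p)$. For every other link,
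\[
a(w,p)\le\left(\frac2\xi\cdot\frac{l_w}{R+d(s_w,p)}\right)^\alpha
\quad\text{and}\quad
a(w,p)a(u,w)\le\frac{a(u,p)}{\xi^\alpha}\left(\frac{l_w}{l_u+d(s_w,s_u)}\right)^\alpha .
\]
By Lemma~\ref{L:area}, applied around $p$ and around $s_u$, these links contribute at most $CT\xi^{-\alpha}\Lambda^{m-\alpha}a(u,p)$. Finally, $\xi^{-\alpha}\Lambda^{m-\alpha}=2^\alpha\Lambda^{-\gamma}$.\qed
\end{proof}

Our recursion ends with the greedy algorithm of~\cite{ton}. We include its analysis in the form needed for our class of metrics.
\begin{lemma}\label{L:single}
A set of links with load at most $T$ on all points can be split into $O(T)$ feasible sets in polynomial time.
\end{lemma}
\begin{proof}
Let $c\ge5$ be a constant. Take the links by non-increasing length, and put $v$ into the first class $S$ with $a(S,s_v)+a(S,r_v)\le(c+1)^{-\alpha}$. This uses at most $2(c+1)^\alpha T+1$ classes. If $w$ precedes $v$ in a class, then $d(s_w,s_v),d(s_w,r_v)\ge cl_w$, so each class is $1$-sparse. In (\ref{E:sinr}), the links preceding $v$ contribute at most $2^\alpha(c+1)^{-\alpha}$. The later ones have $d(s_w,r_v)\ge(c-1)l_v$, so by Lemma~\ref{L:area} they contribute at most $C(c-1)^{m-\alpha}$. For large $c$ the sum is at most $1/\beta$.\qed
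\end{proof}

\begin{lemma}[Moser and Tardos~\cite{mt}]\label{L:lll}
Consider finitely many events determined by independent random variables, and write $E'\sim E$ if distinct events $E',E$ share a variable. Suppose that numbers $x_E\in(0,1)$ satisfy $\Pr[E]\le x_E\prod_{E'\sim E}(1-x_{E'})$ for all $E$. Then repeatedly resampling the variables of an event that occurs reaches an outcome avoiding all the events, after at most $\sum_Ex_E/(1-x_E)$ resamplings in expectation.
\end{lemma}

\section{The scheduling algorithm}
Let $T_0$ be a sufficiently large constant and $W=\max\{T_0,\lambda^{20}\}$. The algorithm cuts the routes into shorter and shorter parts. An \emph{instance} is a collection of such parts, which we again call routes, and $H$ denotes its set of hops.

Sort all hops once by non-increasing length, breaking ties arbitrarily. A \emph{range} is a set of hops that are consecutive in $H$ in this order. Given a parameter $T$, put $\Lambda=T^{6/\gamma}$. A hop $w$ is \emph{short} for a route $B$ if $l_w\le\Lambda\rho_B$, and \emph{long} for $B$ otherwise. A range $R$ is \emph{tame} for a hop $v\in B$ if
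\[
\max_{w\in R}l_w\le\Lambda\cdot\max\Bigl\{\rho_B,\ \min_{w\in R}l_w\Bigr\}.
\]
So either all hops of $R$ are short for $B$, or their lengths differ by a factor of at most $\Lambda$.

\begin{definition}
A \emph{plan of order $T$} for an instance consists of a position $y_v\in[0,1]$ for each hop, and numbers $\sigma_B>0$ and $\kappa_B\in[0,1]$ for each route, with the following properties. For $w\in B$ we write $\kappa_w=\kappa_B$.
\begin{description}
\item[(P1)] $\sigma_B(y_{v'}-y_v)\ge W$ whenever $v'$ follows $v$ in $B$.
\item[(P2)] $a(H,v)+\sigma_B\le T$ for all $v\in B$.
\item[(P3)] If $\kappa_B<1$, then $\sigma_B\le T^{0.99}$.
\item[(P4)] For every hop $v$, range $R$ tame for $v$, and $y\in[0,1]$,
\[
\Bigl|\sum_{w\in R}\kappa_w\,a(w,v)\bigl(\one[y_w\le y]-y\bigr)\Bigr|\le T^{-0.01}a(R,v)+T^{0.76}.
\]
\end{description}
\end{definition}
Informally, $T$ is the time available and $\sigma_B$ is the time that $B$ needs for itself. Property (P4) says that tame loads are evenly spread. It discounts some routes that need little time, as these can be moved anywhere. By (P1) and (P2), a route has at most $T$ hops.

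\subsection{Formulation of the algorithm}
The procedure \textsc{Refine} takes a plan of order $T\ge W$, and distributes the hops among $M$ \emph{frames} $H_1,\dots,H_M$. Its parameters are
\[
\eps=\frac1{\ln T},\quad \eta=\eps^3,\quad M=\lceil T^{0.2}\rceil,\quad h=T^{0.78},\quad \delta=\frac h{\eps T},\quad \tau=T^{-0.21}.
\]
For vectors, $|\cdot|$ is the $\ell_1$-norm. Inequalities and the positive part $(\cdot)^+$ are taken coordinatewise.

\medskip\noindent\textit{Step 1: virtual times.}
Each route $B$ independently draws uniform variables $U,U',U''\in(0,1)$. With probability $\kappa_B$ it sets $t_v=y_v$ for all $v\in B$. Otherwise it sets $t_v=\eta y_v+(1-\eta)U$ for all $v\in B$. The \emph{virtual time} of $v$ is
\[
z_v=(1-2\eta)t_v+\eta(U'+U'')\in(0,1).
\]
Using Lemma~\ref{L:sample} below, find an outcome such that for every hop $v$, range $R$ tame for $v$, and interval $J=(z,z']$,
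\begin{equation}\label{E:sample}
\Bigl|\sum_{w\in R}a(w,v)\bigl(\one[z_w\in J]-\Pr[z_w\in J]\bigr)\Bigr|\le T^{0.55}.
\end{equation}
Probabilities and densities always refer to the distribution before any resampling.

\medskip\noindent\textit{Step 2: frames.}
For $f\in\mathbb R_{\ge0}^M$ with $|f|=h$ and a probability vector $\pi$, let
\[
\bar f=\Bigl(f-\frac{\eps h}M\one\Bigr)^+,\qquad e=(h\pi-\bar f)^+,\qquad F(f,\pi)=\bar f+(h-|\bar f|)\frac e{|e|}.
\]
Here $|e|\ge h-|\bar f|>0$. The vector $F=F(f,\pi)$ is nonnegative, and
\begin{equation}\label{E:F}
|F|=h,\qquad F\ge f-\frac{\eps h}M\one,\qquad F=h\pi\ \text{ if }\ f\le h\pi+\frac{\eps h}M\one .
\end{equation}

Fix a hop $v$. Lay the hops of $H$ in sorted order along the segment $[0,a(H,v)]$, giving $w$ a subsegment of length $a(w,v)$. For $1\le k\le a(H,v)/h$, the $k$-th \emph{piece} of $v$ is $[(k-1)h,kh]$. The hops of a piece are those that occupy positive length in it. Once these hops have frames, let $f_v^k$ be the vector whose $i$-th coordinate is the length of the piece occupied by $H_i$. Define
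\[
q_v^0=\frac{(1+2\eps)T}M\one,\qquad \pi_v^k=\frac{q_v^k}{|q_v^k|},\qquad q_v^k=\bigl(q_v^{k-1}-F(f_v^k,\pi_v^{k-1})\bigr)^+ .
\]
The vector $q_v^k$ records the room left in the frames, as seen from $v$. We subtract $F$ instead of $f$ so that a nearly proportional piece does not change the proportions at all.

Let $H_{>r}$ be the set of hops longer than $r$, and put
\[
k(v,r)=\lfloor a(H_{>r},v)/h\rfloor,\qquad \pi(v,r)=\pi_v^{k(v,r)}.
\]
Process the routes by non-increasing $\rho_B$. For a route $B$ with first hop $b$, let $\pi^B=\pi(b,\Lambda\rho_B)$. This vector depends only on the frames of hops that are long for $B$, and these are already known. Cut $(0,1]$ into consecutive intervals $(c_i^B,c_i^B+\pi_i^B]$, $i=1,\dots,M$. Put $v\in B$ into $H_i$ if $z_v$ lies in the $i$-th interval.

\medskip\noindent\textit{Step 3: new plans.}
The routes of $H_i$ are the nonempty sets $B'=B\cap H_i$. For $v\in B'$ let
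\[
y'_v=\frac{z_v-c_i^B}{\pi_i^B},\qquad \sigma'_{B'}=\pi_i^B(\sigma_B+\eps T),\qquad \kappa'_{B'}=\min\bigl\{1,(\pi_i^B/\tau-1)^+\bigr\}.
\]
We will show that this is a plan of order $T'=(1+4\eps)T/M$.

\medskip\noindent\textbf{Algorithm 4.1.} Multi-hop scheduling with linear powers.
\begin{enumerate}
\item Let $T=I+WD$. Each route draws a uniform $U\in(0,1)$, and its $j$-th hop $v$ gets $z_v\in(0,1]$ with $z_v\equiv U+j/D\pmod1$. Find an outcome satisfying (\ref{E:sample}).
\item Cut each route where $z$ wraps around, obtaining a first part and possibly a second part. Treat the parts as separate routes, with $y_v=z_v$, $\sigma_B=WD$ and $\kappa_B=1$.
\item While the order is at least $W$, replace every instance by the sequence of its frames given by \textsc{Refine}.
\item Schedule each resulting instance by Lemma~\ref{L:single}, and concatenate these schedules.
\item Run the result twice: once for the first parts, and then for the second parts.
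\end{enumerate}

\subsection{Correctness of the algorithm}
Throughout this subsection $T\ge W$. In particular $T$ is large, and every route has load at most $\lambda\le T^{0.05}$ on every hop. The notation $\tO$ hides constant powers of $\ln T$.

\begin{lemma}\label{L:sample}
Suppose that $a(H,v)\le T$ for all $v\in H$, and that each route has at most $T$ hops. Let the routes independently draw their vectors $(z_w)$, each $z_w\in(0,1]$ having a density bounded by $T$. Then an outcome satisfying (\ref{E:sample}) can be found in expected time polynomial in $n$ and $T$.
\end{lemma}
\begin{proof}
We use two kinds of pairs $(v,G)$, called \emph{rows}. In the first kind, $v$ is any hop and $G$ is the set of hops short for its route. For the second kind, take each integer $j$ such that some hop has length in $[2^j,2^{j+1})$. Let $G$ consist of the hops with length in $[2^j,2^{j+1}\Lambda)$, and let $v$ run over a maximal set of hops with senders at pairwise distance at least $2^j/T^2$. Replacing an arbitrary hop by the nearest member of this set changes the loads of the hops of $G$ by at most $C/T$ in total. It is therefore enough to prove (\ref{E:sample}) with the bound $O(T^{0.54})$ for all rows $(v,G)$, prefixes $R$ of $G$, and $J=(0,z]$.

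At the cost of a further $O(1)$ error, we keep only $O(T^3)$ \emph{tests} $(R,z)$ per row. We take the longest prefix of load at most $t$ for each integer $0\le t\le T$, and we let $z\in[0,1]$ be a multiple of $1/\lceil T^2\rceil$.

For $k\ge0$ put $b_k=2^{-k}T^{0.05}$. The $k$-th \emph{shell} of a row $(v,G)$ consists of the routes $A$ with $b_k/2<a(A\cap G,v)\le b_k$. We claim that a route $A$ is in the $k$-th shell of at most $2^kT^c$ rows, for a constant $c$. In such a row some $w\in A\cap G$ has $a(w,v)\ge1/Q$, where $Q=2^{k+1}T$. Hence $d(s_w,s_v)\le Q^{1/\alpha}l_w$. Fix one of the at most $T$ choices of $w$.
\begin{itemize}
\item For a row of the first kind with $v\in B$, let $u$ be the longest hop of $B$. Then $l_u\ge\rho_B/T$ and $l_u+d(s_u,s_w)\le3Q^{1/\alpha}\Lambda\rho_B$, so $a(u,w)\ge(3\Lambda T)^{-\alpha}/Q$. Since $a(H,w)\le T$, there are at most $QT^{O(1)}$ such routes $B$, each giving at most $T$ rows.
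\item For the second kind there are $O(\log\Lambda)$ choices of $j$. Each gives at most $K(2\Lambda T^2Q^{1/\alpha})^m\le QT^{O(1)}$ rows.
\end{itemize}
This proves the claim.

Consider a nonempty $k$-th shell, with $N$ routes and $\mu=\sum_Aa(A\cap G,v)$. Then $Nb_k/2\le\mu\le T$. Its bad event is that, in some test, the contribution of its routes deviates from the expectation by more than $2^{-k/4}T^{0.54}+\mu/T$. We have $\sum_Aa(A\cap G,v)^2\le b_k\mu$. By Hoeffding's inequality, the event has probability at most
\[
O(T^3)\exp\bigl(-2T^{0.03}2^{k/2}-N/T^2\bigr)\le4^{-k}T^{-c-3}\exp(-N/T^2).
\]
Give it the value $x_E=4^{-k}T^{-c-3}$. By the claim, the values of the events involving one route sum to at most $2T^{-3}$. Thus $\prod_{E'\sim E}(1-x_{E'})\ge\exp(-4N/T^3)$, and Lemma~\ref{L:lll} applies, with $O(n)$ expected resamplings. Summing over the shells bounds the deviation in every test by $7T^{0.54}+1$.\qed
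\end{proof}

We now analyze one call of \textsc{Refine}. The variable $\eta(U'+U'')$ has a triangular density with maximum $1/\eta$, total variation $2/\eta$ and Lipschitz constant $1/\eta^2$. So the density $\phi_w$ of $z_w$ is at most $1/\eta\le T$, and Lemma~\ref{L:sample} applies in Step~1.

\begin{lemma}\label{L:density}
a) If $v'$ follows $v$ in $B$, then $(\sigma_B+\eps T)(z_{v'}-z_v)\ge W$.

b) Let $R$ be tame for $v$, $\nu=a(R,v)$ and $\phi=\sum_{w\in R}a(w,v)\phi_w$. Then $\phi$ has Lipschitz constant $\tO(T)$, and $\phi\le(1+5\eta)\nu+\tO(T^{0.76})$.
\end{lemma}
\begin{proof}
a) In the first case of Step~1, gaps are multiplied by $1-2\eta$, and $\sigma_B/(1-2\eta)\le\sigma_B+\eps T$. In the second case they are multiplied by $\eta(1-2\eta)$, and $\sigma_B/(\eta(1-2\eta))\le\eps T$ by (P3).

b) The Lipschitz constant is at most $\nu/\eta^2$. For the upper bound, suppose first that in the first case of Step~1 each $t_w$ were uniform on $[0,1]$. Then every $z_w$ would have density at most $1/((1-\eta)(1-2\eta))\le1+4\eta$. By (P4), this modification changes the function $\sum_{w\in R}a(w,v)\Pr[t_w\le y]$ by at most $E=T^{-0.01}\nu+T^{0.76}$. Integration by parts against the triangular density shows that it changes $\phi$ by at most $2E/\eta\le\eta\nu+\tO(T^{0.76})$.\qed
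\end{proof}

Next we study the vectors of Step~2. We will use the inequality
\begin{equation}\label{E:norm}
\bigl|x/|x|-x'/|x'|\bigr|\le2|x-x'|/|x|.
\end{equation}
Since $kh\le T$ for every piece, (\ref{E:F}) and (\ref{E:norm}) give
\begin{equation}\label{E:basic}
|q_v^k|\ge(1+2\eps)T-kh\ge2\eps T,\qquad \pi_v^k\le\frac1{\eps M}\one,\qquad |\pi_v^k-\pi_v^{k-1}|\le\delta .
\end{equation}
Let $\Delta_r(v,w)=\sum_{u\in H_{>r}}|a(u,v)-a(u,w)|$.

\begin{lemma}\label{L:stable}
If $\Delta_r(v,w)\le T^{-3}$, then $|\pi(v,r)-\pi(w,r)|\le2\delta$.
\end{lemma}
\begin{proof}
The numbers $k(v,r)$ and $k(w,r)$ differ by at most one. Let $k$ be the smaller. For $x\le kh$, compare the lengths that the hops occupy in $[0,x]$ in the layouts of $v$ and $w$. Take the layout that reaches $x$ with fewer hops. There, each hop $u$ occupies at most $|a(u,v)-a(u,w)|$ more than in the other layout. If both layouts reach $x$ with the same hop, then each earlier hop differs by $|a(u,v)-a(u,w)|$. The totals are equal, so in both cases the lengths differ by at most $2T^{-3}$ in $\ell_1$. Hence $|f_v^j-f_w^j|\le4T^{-3}$ for $j\le k$.

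From (\ref{E:norm}) and $h-|\bar f|\le|e|$ we get
\[
|F(f,\pi)-F(f',\pi')|\le2|\bar f-\bar f'|+2|e-e'|\le4|f-f'|+2h|\pi-\pi'|.
\]
Let $E_j=|q_v^j-q_w^j|$. Then $|\pi_v^j-\pi_w^j|\le E_j/(\eps T)$, and so $E_j\le(1+2\delta)E_{j-1}+16T^{-3}$. As $E_0=0$ and $(1+2\delta)^{T/h}\le\exp(2/\eps)=T^2$, we have $E_k\le16T^{-3}(T/h)T^2\le1$. Thus $|\pi_v^k-\pi_w^k|\le\delta$. The possible extra piece adds at most $\delta$.\qed
\end{proof}

We apply this lemma in two situations. First, the senders of a route $B$ are within distance $\rho_B$ of each other. So for $v\in B$ and the first hop $b$ of $B$,
\begin{equation}\label{E:flat}
\Delta_{\Lambda\rho_B}(v,b)\le CT/\Lambda\le T^{-3},\qquad\text{and hence}\qquad|\pi(v,\Lambda\rho_B)-\pi^B|\le2\delta .
\end{equation}
Second, call a hop $w$ \emph{normal} for $v$ if $\Delta_{\Lambda l_w}(v,w)\le T^{-3}$. By Lemmas~\ref{L:max} and~\ref{L:trans},
\[
\sum_{w\in H}a(w,v)\Delta_{\Lambda l_w}(v,w)\le CT^2\Lambda^{-\gamma}\le T^{-3}.
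\]
Therefore \emph{the hops that are not normal for $v$ have total load at most $1$ on $v$}.

Let $R$ be tame for $v$. A probability vector $\pi\le\one/(\eps M)$ is a \emph{guide} for $(R,v)$ if $|\pi^A-\pi|\le9\delta$ for every route $A$ containing a hop of $R$ that is normal for $v$.

\begin{lemma}\label{L:share}
If $\pi$ is a guide for $(R,v)$ and $\nu=a(R,v)$, then for every $i$,
\[
a(R\cap H_i,v)\le\nu\pi_i+\frac{\eps\nu}{2M}+\tO(T^{0.56}).
\]
\end{lemma}
\begin{proof}
The virtual times of the normal hops of $R\cap H_i$ lie in one interval of length $\pi_i+18\delta\le2/(\eps M)$. By (\ref{E:sample}) and Lemma~\ref{L:density},
\[
a(R\cap H_i,v)\le(\pi_i+18\delta)\bigl((1+5\eta)\nu+\tO(T^{0.76})\bigr)+T^{0.55}+1.
\]
It remains to note that $18\delta+10\eta/(\eps M)\le\eps/(2M)$, because $\delta=\tO(T^{-0.22})$.\qed
\end{proof}

The next lemma is the central one: guides always exist.
\begin{lemma}\label{L:guide}
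If $R$ is tame for $v\in B$, then $(R,v)$ has a guide. If all hops of $R$ are short for $B$, then $\pi^B$ is a guide.
\end{lemma}
\begin{proof}
Call a piece of $v$ tame if its hops form a range that is tame for $v$. We first prove:
\begin{equation}\label{E:still}
\text{if the $k$-th piece of $v$ is tame, then }\pi_v^k=\pi_v^{k-1}.
\end{equation}
Note the following consequence. Let $v\in B$ and $r\le r'\le\Lambda\max\{\rho_B,r\}$. The pieces of $v$ with indices from $k(v,r')+2$ to $k(v,r)$ contain only hops with length in $(r,r']$, so they are tame. If (\ref{E:still}) holds for them, then by (\ref{E:basic}),
\begin{equation}\label{E:band}
|\pi(v,r)-\pi(v,r')|\le\delta .
\end{equation}

We prove (\ref{E:still}) for all $v$ together, by induction on the position of the last hop of the piece in the sorted order. Let $w\in A$ be a hop of the $k$-th piece of $v$ that is normal for $v$. The first $k(w,\Lambda l_w)$ pieces of $w$ contain only hops preceding $w$. So by induction we may use (\ref{E:band}) for $w$, with $r=\Lambda l_w$ and $r'=\Lambda\rho_A$. Together with (\ref{E:flat}) this gives $|\pi^A-\pi(w,\Lambda l_w)|\le3\delta$. By normality and Lemma~\ref{L:stable},
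\begin{equation}\label{E:agree}
|\pi^A-\pi(v,\Lambda l_w)|\le5\delta .
\end{equation}
Further, $k(v,\Lambda l_w)\le k-1$. The pieces of $v$ with indices from $k(v,\Lambda l_w)+2$ to $k-1$ contain only hops with length in $[l_w,\Lambda l_w]$. They are tame, and since $h>1$ they end with earlier hops than the $k$-th piece does. By induction, $|\pi(v,\Lambda l_w)-\pi_v^{k-1}|\le\delta$. Hence $|\pi^A-\pi_v^{k-1}|\le6\delta$.

Thus $\pi_v^{k-1}$ is a guide for the hops of the $k$-th piece, whose load on $v$ is at most $h+2$. Since $\eps h/M=\Theta(\eps T^{0.58})$, Lemma~\ref{L:share} gives $f_v^k\le h\pi_v^{k-1}+(\eps h/M)\one$. By (\ref{E:F}), $q_v^k=q_v^{k-1}-h\pi_v^{k-1}$, which is a positive multiple of $q_v^{k-1}$. This proves (\ref{E:still}).

Now (\ref{E:band}) holds for all $v,r,r'$ as above, and (\ref{E:agree}) holds for all $w\in A$ normal for $v$. If $l_w\le r\le\Lambda\max\{\rho_B,l_w\}$, then both $\pi(v,\Lambda l_w)$ and $\pi(v,r)$ are within $\delta$ of $\pi(v,l_w)$. So $|\pi^A-\pi(v,r)|\le7\delta$. For the first statement of the lemma, let $r$ be the largest length in $R$. For the second, let $r=\Lambda\rho_B$ and use (\ref{E:flat}).\qed
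\end{proof}

\begin{lemma}\label{L:refine}
The frame index does not decrease along any route, and Step~3 gives each $H_i$ a plan of order $T'=(1+4\eps)T/M$.
\end{lemma}
\begin{proof}
The first statement and (P1) follow from Lemma~\ref{L:density}\,a). In particular each $B\cap H_i$ is a route. Note that $T^{0.8}\le T'\le2T^{0.8}$.

\smallskip\noindent(P2) Let $v\in B'=B\cap H_i$, so that $\pi_i^B>0$. Let $b$ be the first hop of $B$, $k=k(b,\Lambda\rho_B)$ and $q=q_b^k$. Since $q_i>0$, the $i$-th coordinate was never truncated. By (\ref{E:F}),
\[
\sum_{j\le k}(f_b^j)_i\le(1+3\eps)T/M-q_i .
\]
The hops long for $B$ occupy length less than $h$ outside these $k$ pieces. By (\ref{E:flat}), the long hops in $H_i$ therefore have load at most $(1+3\eps)T/M-q_i+h+1$ on $v$.

Let $\nu$ be the load on $v$ of all hops short for $B$. By Lemmas~\ref{L:share} and~\ref{L:guide}, those in $H_i$ have load at most $\nu\pi_i^B+\eps T/(2M)+\tO(T^{0.56})$.

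By (\ref{E:flat}) and the old (P2), $kh\le T-\sigma_B-\nu+1$. So (\ref{E:basic}) gives $|q|\ge\nu+\sigma_B+\eps T$, that is, $q_i\ge\nu\pi_i^B+\sigma'_{B'}$. Adding up,
\[
a(H_i,v)+\sigma'_{B'}\le(1+3.5\eps)T/M+O(T^{0.78})\le T'.
\]

\smallskip\noindent(P3) If $\kappa'_{B'}<1$, then $\pi_i^B<2\tau$. So $\sigma'_{B'}\le4T^{0.79}\le T^{0.792}\le(T')^{0.99}$.

\smallskip\noindent(P4) Let $R'$ be a range of $H_i$ that is tame for $v\in H_i$ with parameter $T'$. Let $R$ be the smallest range of $H$ containing it. Then $R'=R\cap H_i$. The range $R$ is tame for $v$ in the old instance, because the extreme lengths are the same, and neither $\Lambda$ nor the length of the route of $v$ has increased. Take a guide $\pi$ for $(R,v)$, and let $c=\pi_1+\dots+\pi_{i-1}$.

If $\pi_i\le\tau/2$, then $\kappa'_w=0$ for all normal $w\in R'$, since $9\delta\le\tau/2$. The left side of (P4) is then at most $1$.

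Now let $\pi_i>\tau/2$. Put $g=\phi(c)$, with $\phi$ as in Lemma~\ref{L:density}. The interval $[c-9\delta,c+\pi_i+9\delta]$ has length $\tO(T^{-0.2})$. By the Lipschitz bound and (\ref{E:sample}), every half-open subinterval $J$ of it satisfies
\[
\Bigl|\sum_{w\in R,\ z_w\in J}a(w,v)-g|J|\Bigr|=\tO(T^{0.6}).
\]
A hop $w\in A$ lies in $H_i$ and has $y'_w\le y$ exactly when $z_w\in(c_i^A,c_i^A+y\pi_i^A]$. For normal $w\in R$, the endpoints of this interval are within $9\delta$ of $c$ and $c+y\pi_i$. So the load $N(y)$ on $v$ of the hops $w\in R'$ with $y'_w\le y$ satisfies
\[
|N(y)-g\pi_iy|\le18\delta g+\tO(T^{0.6}).
\]
Let $\nu'=N(1)=a(R',v)$. Since $18\delta\le\pi_i/2$, the case $y=1$ gives $g\le(4/\tau)(\nu'+\tO(T^{0.6}))$. Also, the numbers $\kappa'_w$ of the normal hops of $R'$ are all within $9\delta/\tau$ of $\min\{1,(\pi_i/\tau-1)^+\}$. Hence the left side of (P4) is at most
\[
|N(y)-y\nu'|+\frac{9\delta}\tau\nu'+1=O(\delta/\tau)\,\nu'+\tO(T^{0.6}).
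\]
This suffices, as $\delta/\tau=\tO(T^{-0.01})$, while $(T')^{-0.01}=\Theta(T^{-0.008})$ and $(T')^{0.76}\ge T^{0.608}$.\qed
\end{proof}

\begin{theorem}\label{T:feasible}
In a fading metric, Algorithm~4.1 outputs a schedule for the given routes in expected polynomial time.
\end{theorem}
\begin{proof}
Lemma~\ref{L:sample} applies in line~1, where every $z_v$ is uniform. Line~2 gives a plan of order $I+WD$. Indeed, (P1)--(P3) are immediate, and (P4) follows from (\ref{E:sample}), because cutting routes creates no new tame ranges. By Lemma~\ref{L:refine}, all later instances have plans, and the sequence of instances respects the order of the hops in each part.

When the order drops below $W$, (P1) and (P2) force every route to have one hop. So any partition of such an instance into feasible sets is a schedule for it. Line~5 puts the two parts of each route in the right order, and subsets of feasible sets are feasible. All parameters are polynomial in $n$. The recursion has $O(\log\log T)$ levels, each with at most $n$ nonempty instances.\qed
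\end{proof}

\subsection{The approximation ratio}
\begin{theorem}\label{T:main}
Consider given routes in a fading metric, with linear powers.

a) Algorithm~4.1 outputs a schedule of length $O(I+\lambda^{20}D)$.

b) If $\lambda=O(1)$, then the optimal schedule length is $\Theta(I+D)$, and the algorithm is a constant factor approximation.
\end{theorem}
\begin{proof}
Let $T_1=I+WD,T_2,\dots,T_t$ be the successive orders, and let $M_j$ be the number of frames used at order $T_j$. By (P2) and Lemmas~\ref{L:max} and~\ref{L:single}, each final instance takes $O(T_t)$ slots. Up to a constant factor, the length is therefore at most
\[
T_t\prod_{j<t}M_j=T_1\prod_{j<t}\Bigl(1+\frac4{\ln T_j}\Bigr).
\]
Since $\ln T_{j+1}\le0.9\ln T_j$ and $T_{t-1}\ge T_0$, the product on the right is $O(1)$. This proves a). Every schedule has at least $D$ slots, and by Lemma~\ref{L:max}\,b) it has $\Omega(I)$ slots. This gives b).\qed
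\end{proof}

\section{On the choice of routes}
We show that the condition $\lambda=O(1)$ can always be achieved by omitting relay nodes. A \emph{shortcut} of a route has the same source and destination, and visits a subsequence of its nodes. (It may be empty if the source and destination coincide.) A longer hop uses more power, so we have to make sure that the load does not grow by more than a constant factor at any point.

\begin{lemma}\label{L:shortcut}
For every route $B$ in a fading metric, one can find in polynomial time a shortcut $B'$ such that $a(B',p)\le C\min\{1,a(B,p)\}$ for all points $p$.
\end{lemma}
\begin{proof}
We cover the senders of $B$ by balls. A ball $b$ has center $s_b$ and radius $l_b$, and its load is defined as for a link. Lemmas~\ref{L:max}\,a), \ref{L:area} and~\ref{L:trans} apply to balls without change. Let $Q$ be a constant to be fixed below, and put
\[
\Phi(x,r)=\sum_{w\in B}\left(\frac{l_w}{l_w+r+d(s_w,x)}\right)^\alpha .
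\]
Let $r$ run downwards through the powers of two, starting with the least one that is at least the largest hop length. Call an unassigned hop $w$ \emph{ripe} if $\Phi(s_w,r)\ge3^{-\alpha}$, or if the balls of radius greater than $r$ have load at least $Q$ on $s_w$. Among the senders of ripe hops, choose a maximal set at pairwise distance at least $r$, and create balls of radius $r$ around them. Every unassigned hop whose sender lies in a new ball is assigned to one such ball. Stop when all hops are assigned.

All ripe hops get assigned. A hop $w$ that is still unassigned when $r\in[l_w,2l_w)$ is ripe, so each hop is assigned to a ball of radius at least its length. Call a ball $b$ \emph{primary} if $\Phi(s_b,l_b)\ge3^{-\alpha}$. Let $\psi(p)$ be the load of all balls on $p$, and $\psi_1(p)$ that of the primary balls.

\smallskip\noindent\textit{The load $\psi$ is bounded.}
The balls of one radius are $O(1)$-sparse, so by Lemma~\ref{L:area} their load is $O(1)$ everywhere, independently of $Q$. Consider the center of a ball of radius $r$. The balls of radius greater than $2r$ have load less than $Q$ on it, since otherwise its hop would have been ripe in the previous round. For $j\ge1$, the balls of radius $2^{-j}r$ have centers at distance at least $r$ from it, so by Lemma~\ref{L:area} their load on it is $O(2^{-j(\alpha-m)})$. By Lemma~\ref{L:max}\,a), $\psi=O(Q)$ everywhere.

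\smallskip\noindent\textit{The primary balls are dominated by $B$.}
For a ball $b$ and a hop $w$, let $E=l_w+l_b+d(s_w,s_b)$ and $E'=l_b+d(s_b,p)$. Then $l_w+d(s_w,p)\le2\max\{E,E'\}$. Considering which of $E,E'$ is larger, as in the $3G$ inequality of potential theory, we get
\[
(l_w/E)^\alpha\,a(b,p)\le2^\alpha a(w,p)\bigl(a(b,p)+a(b,w)\bigr).
\]
Summing over all $w\in B$ and primary $b$ gives $3^{-\alpha}\psi_1(p)\le O(Q)\,a(B,p)$.

\smallskip\noindent\textit{All balls are dominated by the primary ones.}
Fix $p$. List the balls in order of creation, and let $G$ be the longest initial segment whose load $x$ on $p$ is at most $Q$. Let $x_2$ be the part of $x$ due to balls that are not primary. Each of these has load at least $Q$ on its center from larger balls, all of which lie in $G$. Hence
\[
Qx_2\le\sum_{b'\in G}\ \sum_{b\in G,\ l_b<l_{b'}}a(b,p)\,a(b',b)\le\frac{x^2}2+\sum_{b'\in G}\sum_{j\ge1}C2^{-j\gamma}a(b',p)\le\frac{x^2}2+C_1x .
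\]
In the middle step we replaced $a(b',b)$ by $a(b',p)$, and bounded the error by Lemma~\ref{L:trans} for the balls of each radius $2^{-j}l_{b'}$. The constant $C_1$ does not depend on $Q$, so we may fix $Q=4C_1+2$. Then $x_2\le3x/4$, and so $x\le4\psi_1(p)$. Either $x=\psi(p)$, or $x>Q-1$ and $\psi(p)=O(x)$. Altogether $\psi(p)\le C\min\{1,a(B,p)\}$.

\smallskip\noindent\textit{The shortcut.}
Let $w$ be the first remaining hop of $B$, let $b$ be its ball, and let $w'$ be the last hop assigned to $b$. Replace the hops from $w$ to $w'$ by one link from $s_w$ to $r_{w'}$, or by nothing if these nodes coincide. Continue after $w'$. The new link has length at most $3l_b$, and its sender is within $l_b$ of $s_b$. So its load on $p$ is at most $3^\alpha a(b,p)$. Each ball is used at most once, and therefore $a(B',p)\le3^\alpha\psi(p)$.\qed
\end{proof}

\begin{theorem}\label{T:skip}
For arbitrary routes in a fading metric, with parameters $I$ and $D$, one can find in expected polynomial time a shortcut of each route, and a schedule of the shortcuts of length $O(I+D)$ with linear powers.
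\end{theorem}
\begin{proof}
The shortcuts of Lemma~\ref{L:shortcut} have measure of interference $O(I)$, at most $D$ hops each, and $\lambda=O(1)$. Apply Theorem~\ref{T:main}.\qed
\end{proof}

Finally we consider the cross-layer problem, in which only the source and destination of each packet are given. Here $n$ is the number of nodes plus the number of packets, and $\mathit{OPT}$ is the least schedule length with linear powers over all choices of routes. We round a linear program in the manner of~\cite{st,fkv}.

\begin{corollary}\label{C:routing}
In a fading metric in which any two nodes may form a link, routes and a schedule of length $O(\mathit{OPT}+\log n)$ with linear powers can be found in expected polynomial time.
\end{corollary}
\begin{proof}
Give each packet $j$ a unit flow $x_j$ from its source to its destination. Minimize $Z$ subject to $\sum_wx_j(w)\le Z$ for every packet $j$, and $\sum_j\sum_wx_j(w)a(w,p)\le Z$ for every node $p$. By Lemma~\ref{L:max}\,b), the optimum is $Z=O(\mathit{OPT})$.

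Decompose each flow into paths, dropping cycles. The paths with at most $2Z$ hops carry at least half of the flow. Each packet independently picks one of these, with probability proportional to its flow, and replaces it by its shortcut from Lemma~\ref{L:shortcut}. The load on a node is now a sum of independent nonnegative terms, each $O(1)$, with expectation $O(Z)$. By the Chernoff bound, with probability at least $1/2$ all nodes have load $O(Z+\log n)$. Repeat until this happens, and apply Theorem~\ref{T:main}.\qed
\end{proof}

\end{document}
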